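# EXACT RATES OF NORMALIZED VISCOSITY METHODS FOR NONEXPANSIVE MAPPINGS IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized step sizes remove the operator norm from viscosity methods, but they discard the magnitude of the residual $x-Tx$. We determine the cost of this loss for nonexpansive mappings in arbitrary normed spaces. Take step lengths of order $n^{-a}$ and viscosity weights of order $n^{-l}$, where $1/2<a<l\le1$, with suitably safeguarded inertia and, if $l=1$, a sufficiently large viscosity constant. We prove that bounded runs have residual $O(n^{-\min\{a,3(l-a)\}})$, and that linear mappings on a four-dimensional space attain this order in the worst case. The best exponent of such schedules is therefore exactly $3/4$. We then give an adaptive rule which also sees only the directions of the residuals. In every normed space, it finds a point with residual at most $\varepsilon$ in $O(1+R/\varepsilon)$ evaluations, where $R$ is the unknown distance to the fixed point set. This order is optimal even among deterministic methods that see the whole residual.

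**Keywords.** Asymptotic regularity; Inertial effects; Nonexpansive mappings; Normalized step size; Oracle complexity.

## 1. Introduction

Let $\mathscr H_1$ and $\mathscr H_2$ be real Hilbert spaces, let $U$ and $V$ be self-mappings of $\mathscr H_1$ and $\mathscr H_2$, and let $A:\mathscr H_1\to\mathscr H_2$ be bounded and linear. The split common fixed point problem (SCFP) of Censor and Segal [5] asks for a point of
$$\Omega=\{x\in Fix(U):Ax\in Fix(V)\}.\tag{1.1}$$
Their step size depends on $\|A\|$. To avoid this, Wang and Xu [13] moved a prescribed distance $\rho_n$ along the unit vector $-Fx/\|Fx\|$, where
$$F=I-U+A^*(I-V)A.\tag{1.2}$$
Xiao and Wang [14] combined this step with a contraction $f$ and an inertial term, and studied the strong convergence of
$$\omega_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_nf(\omega_n)+(1-\beta_n)\Big(\omega_n-\rho_n\frac{F\omega_n}{\|F\omega_n\|}\Big)\tag{1.3}$$
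for demicontractive mappings. Their motivation was speed, but they gave no rate. When $U$ and $V$ are nonexpansive, $F$ is a positive multiple of $I-T$ for a nonexpansive $T$. In this form, (1.3) makes sense in every normed space.

For methods that use the whole vector $x-Tx$, the rates in normed spaces are well understood. The Mann iteration has worst-case residual of order $n^{-1/2}$ [1, 2, 6]. Sabach and Shtern [12] showed that a viscosity term improves this to $O(1/n)$; see [3, 7, 9] for refinements and [8] for restarted variants. No deterministic method has a better order, even in Euclidean spaces [10]. The proofs of the rate $1/n$ need an exact balance between the residual step and the viscosity step. Normalization makes this balance depend on the unobserved number $\|x-Tx\|$. Recently, Richtárik and Mahran [11] obtained acceleration from gradient directions and function comparisons for smooth convex minimization in Euclidean space. Their argument needs an objective function and orthogonality, neither of which is available here.

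These works lead to two questions. How fast is (1.3)? Can any method reach the rate $1/n$ in a general normed space from directions alone? We answer both for nonexpansive mappings.

- For power-law parameters and bounded runs, under conditions $(C_1)$–$(C_4)$ below, the worst-case residual of (1.3) over all normed spaces has the exact order
$$\rho_n+(\beta_n/\rho_n)^3$$
(Theorems 3.2 and 4.1). The best rate is $n^{-3/4}$. It is reached only with $\rho_n\asymp n^{-3/4}$ and $\beta_n\asymp n^{-1}$, which happen to be the exponents in [14, Example 4.1].
- The loss comes from the schedule and can be removed without observing any magnitude. A new step rule has the optimal complexity $O(1+R/\varepsilon)$ in every normed space (Theorem 3.5).

In 2-uniformly smooth Banach spaces, a combination of the two methods converges strongly to the viscosity solution with residual $o(1/n)$ (Theorem 3.7). We know of no earlier rate better than $n^{-1/2}$ for this problem from directions alone in general normed spaces. Our rates do not cover all demicontractive mappings, and the exponent $3/4$ is not claimed to be sharp in Hilbert spaces.

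## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real normed space $X$, and let $T:C\to C$ be nonexpansive. Put
$$r(x)=\|x-Tx\|,\qquad d(x)=(x-Tx)/r(x),$$
with $d(x)=0$ on $Fix(T)$. An *evaluation* means one evaluation of $d$.

**Lemma 2.1.** *Let $x,y\in C$, $z\in Fix(T)$ and $t\ge0$. Then*

(i) $|r(x)-r(y)|\le2\|x-y\|$;

(ii) $r(x)\|d(x)-d(y)\|\le4\|x-y\|$;

(iii) $\|x-z\|\le\|x+td(x)-z\|$.

*Parts* (i) *and* (ii) *do not require a fixed point.*

*Proof.* The mapping $I-T$ is 2-Lipschitz, which gives (i). Part (ii) follows from
$$r(x)(d(x)-d(y))=(I-T)x-(I-T)y+(r(y)-r(x))d(y).$$
For (iii), use $\|(1+\lambda)(x-z)-\lambda(Tx-z)\|\ge\|x-z\|$ for $\lambda\ge0$. □

A smooth Banach space with normalized duality mapping $J$ is 2-uniformly smooth if, for some $\kappa>0$,
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+\kappa\|y\|^2\quad\text{for all }x,y.\tag{2.1}$$
Hilbert spaces and $L^p$, $2\le p<\infty$, are examples [15].

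**Lemma 2.2.** [16] *Let $a_n\ge0$ and $a_{n+1}\le(1-\delta_n)a_n+\delta_ns_n$, where $\delta_n\in(0,1)$, $\sum\delta_n=\infty$ and $\limsup s_n\le0$. Then $a_n\to0$.*

**Lemma 2.3.** [17, Theorem 4.1 and the proof of Theorem 4.2] *Let $X$ be a uniformly smooth Banach space, $Fix(T)\ne\emptyset$, and $f:C\to C$ a contraction. As $t\downarrow0$, the solution of $x=tf(x)+(1-t)Tx$ converges strongly to some $x^*\in Fix(T)$. Every bounded sequence in $C$ with $r(x_n)\to0$ satisfies*
$$\limsup_{n\to\infty}\langle f(x^*)-x^*,J(x_n-x^*)\rangle\le0.$$

We call $x^*$ the *viscosity solution*. In a Hilbert space, $x^*=P_{Fix(T)}f(x^*)$.

The next lemma separates two kinds of perturbation. One is charged by its total variation, and the other by its size times the square root of the elapsed time. Recursive bounds on all pairwise distances go back to [1, 6], and square-root accumulation of errors appears in [4]. We need a version that retains the initial residual with its exact decay factor.

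**Lemma 2.4.** *Let $x_{k+1}=(1-h_k)x_k+h_ky_k$ with $0<h_k\le1/2$ for $0\le k<n$, and put $t=\sum_{k<n}h_k$. Suppose that $\mu\in[0,1]$, $\eta\ge0$, $0=\Lambda_0\le\dots\le\Lambda_n$, and*
$$\|y_j-y_i\|\le(1-\mu)\|x_j-x_i\|+\Lambda_j-\Lambda_i+\eta\qquad(0\le i<j\le n).$$
*Then*
$$\|y_n-x_n\|\le e^{-\mu t}\|y_0-x_0\|+\Lambda_n+8\eta\sqrt{1+t}.$$

*Proof.* Put $g_0=\|y_0-x_0\|$ and, for $i\le j$, $P_{ij}=\|x_j-x_i\|$ and $Q_{ij}=\|y_j-x_i\|$. Then $P_{jj}=0$ and
$$\begin{aligned}
P_{i,j+1}&\le(1-h_j)P_{ij}+h_jQ_{ij},\\
Q_{0j}&\le g_0+(1-\mu)P_{0j}+\Lambda_j+\eta,\\
Q_{i+1,j}&\le(1-h_i)Q_{ij}+h_i\big[(1-\mu)P_{ij}+\Lambda_j-\Lambda_i+\eta\big]\quad(i<j).
\end{aligned}\tag{2.2}$$
By induction on $j$, and on $i$ for fixed $j$, the pair $(P,Q)$ is dominated by any pair of arrays that satisfies the reverse inequalities and whose first array vanishes on the diagonal. We construct such a pair as a sum of two.

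First define real numbers by
$$\xi_0=0,\qquad \zeta_j=g_0+(1-\mu)\xi_j+\Lambda_j,\qquad \xi_{j+1}=(1-h_j)\xi_j+h_j\zeta_j.$$
The arrays $P'_{ij}=\xi_j-\xi_i$ and $Q'_{ij}=\zeta_j-\xi_i$ satisfy (2.2) with equality when $\eta$ is omitted. Moreover,
$$Q'_{j+1,j+1}=(1-\mu h_j)Q'_{jj}+\Lambda_{j+1}-\Lambda_j,$$
so $Q'_{nn}\le e^{-\mu t}g_0+\Lambda_n$.

Next let $\lambda=1/(2\sqrt{1+t})$, $\nu=\lambda/(1-\lambda)$, $S=2\eta/\lambda^2$ and
$$H_{ij}=\prod_{k<i}(1+\nu h_k)\prod_{k<j}(1-\lambda h_k).$$
The quotient $H_{j+1,j+1}/H_{jj}=1+\lambda\nu h_j(1-h_j)$ lies between $1+\lambda^2h_j/2$ and $1+2\lambda^2h_j$. Hence $1\le H_{jj}\le e^{1/2}$. Set
$$P''_{ij}=S(H_{jj}-H_{ij})\ge0,\qquad Q''_{ij}=P''_{ij}+\eta+S\lambda H_{ij}.$$
Then $P''_{jj}=0$, $Q''_{0j}\ge P''_{0j}+\eta$, and
$$\begin{aligned}
P''_{i,j+1}-P''_{ij}&\ge h_j(\eta+S\lambda H_{ij})=h_j(Q''_{ij}-P''_{ij}),\\
Q''_{i+1,j}-Q''_{ij}&=-h_iS\lambda H_{ij}=h_i(P''_{ij}+\eta-Q''_{ij}).
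\end{aligned}$$
Since $P''\ge(1-\mu)P''$, the pair $(P'+P'',Q'+Q'')$ satisfies the reverse of (2.2). Finally,
$$Q''_{nn}\le\eta+4e^{1/2}\eta\sqrt{1+t}\le8\eta\sqrt{1+t}.\qquad\square$$

## 3. Main Results

We begin with prescribed step lengths, under the following assumptions:

$(A_1)$ $X$ is a real normed space and $T:X\to X$ is nonexpansive;

$(A_2)$ $f:X\to X$ is a contraction with constant $\alpha\in[0,1)$.

**Algorithm 3.1.** *Choose $x_0,x_1\in X$. For $n\ge1$, compute*

*Step 1:* $\omega_n=x_n+\theta_n(x_n-x_{n-1})$.

*Step 2:* $x_{n+1}=\beta_nf(\omega_n)+(1-\beta_n)(\omega_n-\rho_nd(\omega_n))$.

**Theorem 3.2.** *Let $1/2<a<l\le1$ and $\gamma=\min\{a,3(l-a)\}$. Assume $(A_1)$, $(A_2)$ and the following conditions:*

$(C_1)$ *$\rho_n=\rho(n+m)^{-a}$ and $\beta_n=\beta(n+m)^{-l}<1$, where $\rho,\beta>0$ and $m\ge0$;*

$(C_2)$ *$\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|\le E\rho_n\sqrt{\beta_n}$ for a constant $E$;*

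$(C_3)$ *either $l<1$ or $(1-\alpha)\beta>\gamma$;*

$(C_4)$ *the run is bounded, say $\|\omega_n-f(\omega_n)\|\le D$ and $\|T\omega_n-f(\omega_n)\|\le D$ for all $n$.*

*Then*
$$\|\omega_n-T\omega_n\|\le Kn^{-\gamma}\qquad(n\ge1),$$
*where $K$ depends only on $\rho,\beta,m,a,l,\alpha,E$ and $D$.*

*Proof.* The letter $c$ denotes constants depending only on these parameters. Put
$$r_n=r(\omega_n),\quad \varepsilon_n=(n+m)^{-\gamma},\quad e_n=\omega_{n+1}-x_{n+1},\quad b_n=\frac{\beta_n}{(1-\beta_n)\rho_n}.$$
Then $b_n\downarrow0$, and
$$\rho_n+b_n^3\le c\varepsilon_n,\quad \|e_n\|\le E\rho_n\sqrt{\beta_n},\quad r_n\le2D,\quad |r_{n+1}-r_n|\le c\rho_n.\tag{3.1}$$

Suppose that $N$ is the first index with $r_N>K\varepsilon_N$. We derive a contradiction for large $K$. Since $\varepsilon_N<2D/K$, we have $N\to\infty$ as $K\to\infty$. Below, $o(1)$ refers to this limit and is uniform over all runs. Write
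$$\bar r=K\varepsilon_N,\qquad b=b_N,\qquad\sigma=\sqrt{\beta_N}.$$
By (3.1) and $\sigma^2\le b\rho_N$,
$$\rho_N\le c\bar r/K,\qquad b^2+\sigma\le c\sqrt{b\bar r/K}.\tag{3.2}$$

*Step 1. We choose an interval on which the residual is nearly constant.* Let $\chi=\gamma/\beta$ if $l=1$, and $\chi=0$ otherwise. By $(C_3)$, we can choose $\chi<\gamma_1<\gamma_2<1-\alpha$. For $\delta>0$, let $M=N-\lfloor\delta/\beta_N\rfloor$. Since
$$\frac{N-M}{N+m}\le\frac{\delta}{\beta}(N+m)^{l-1},$$
we can fix $\delta\in(0,1/2)$ so small that, for all large $K$, we have $N/2\le M<N$, $b_M\le2b$, and
$$\varepsilon_M\le e^{\gamma_1\delta}\varepsilon_N,\qquad(1-\alpha)e^{-2\delta}\frac b{b_M}\sum_{k=M}^{N-1}\beta_k\ge\gamma_2\delta.\tag{3.3}$$
The minimality of $N$ gives $r_k\le e^{\gamma_1\delta}\bar r$ for $M\le k<N$. By (3.1) and (3.2), also $r_N\le e^\delta\bar r$. Let $L\ge M$ be the smallest index such that
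$$e^{-\delta}\bar r\le r_k\le e^\delta\bar r\qquad(L\le k\le N).\tag{3.4}$$

*Step 2. We rewrite the method as a Mann iteration.* For $L\le k\le N$, define
$$h_k=\frac{(1-\beta_k)\rho_k}{r_k}+\beta_k,\qquad\mu_k=\frac{\beta_k}{h_k}=\frac{b_kr_k}{1+b_kr_k},$$
$$y_k=(1-\mu_k)T\omega_k+\mu_kf(\omega_k)+e_k/h_k.$$
Then $\omega_{k+1}=(1-h_k)\omega_k+h_ky_k$. For large $K$ we have $h_k\le1/2$ and $\|e_k\|/h_k\le c\bar r\sigma$. Therefore
$$\big|\,\|y_k-\omega_k\|-r_k\big|\le c\bar r(b+\sigma).\tag{3.5}$$
Put $\mu=(1-\alpha)\min_{L\le k\le N}\mu_k$. For $L\le i<j\le N$,
$$\begin{aligned}
\|y_j-y_i\|&\le(1-\mu)\|\omega_j-\omega_i\|+D|\mu_j-\mu_i|+c\bar r\sigma,\\
|\mu_j-\mu_i|&\le2b|r_j-r_i|+2\bar r(b_i-b_j).
\end{aligned}\tag{3.6}$$

Call $t_{ij}=\sum_{i\le k<j}h_k$ the duration of $[i,j]\subset[L,N]$. Suppose that a real sequence $g$ satisfies $0\le r_k-g_k\le\Delta$ on $[i,j]$, and let $\operatorname{var}$ denote total variation. By (3.6), Lemma 2.4 applies on $[i,j]$ with
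$$\Lambda_k=2Db\operatorname{var}_{[i,k]}g+2D\bar r(b_i-b_k),\qquad\eta=2Db\Delta+c\bar r\sigma.$$
Together with (3.5), it gives a constant $c_1$ such that
$$r_j\le e^{-\mu t_{ij}}r_i+c_1\Big[b\bar r+b\operatorname{var}_{[i,j]}g+(b\Delta+\bar r\sigma)\sqrt{1+t_{ij}}\Big].\tag{3.7}$$
We use this inequality on two time scales.

*Step 3. The residual can rise only slightly over a short duration.* Define $t_*$ by $1+t_*=(2c_1b)^{-2}$. Let $\Delta\ge0$ be the largest value of $r_j-r_i$ over all $L\le i\le j\le N$ with $t_{ij}\le t_*$. On an interval attaining this value, take $g_k=\min_{i\le p\le k}r_p$. Then $0\le r_k-g_k\le\Delta$ and $\operatorname{var}g\le2\bar r$. Thus (3.7) yields
$$\Delta\le3c_1b\bar r+\frac\Delta2+\frac{\bar r\sigma}{2b},$$
and so
$$b\Delta\le c\bar r(b^2+\sigma).\tag{3.8}$$

*Step 4. We pass to the whole interval.* Let $t=t_{LN}=\sum_{L\le k<N}\beta_k/\mu_k$. By (3.4), $1+t\le c/(b\bar r)$. Hence (3.2) gives
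$$(b^2+\sigma)\sqrt{1+t}\le c/\sqrt K.\tag{3.9}$$
Divide $[L,N]$, from left to right, into maximal blocks of duration at most $t_*$. There are at most $t/t_*\le cb^2t$ boundaries between blocks.

Let $g$ be the running minimum of $r$, restarted in each block. Then $0\le r_k-g_k\le\Delta$. The sequence $g$ increases only at the boundaries, each time by at most $2\Delta$, because a single step has duration at most $1/2\le t_*$. Consequently,
$$\operatorname{var}_{[L,N]}g\le2\bar r+c\Delta b^2t.$$
Now (3.7)–(3.9) imply
$$\begin{aligned}
r_N&\le e^{-\mu t}r_L+cb\bar r+c\bar r(b^2+\sigma)\big(b^2t+\sqrt{1+t}\big)\\
&\le e^{-\mu t}r_L+o(1)\bar r.
\end{aligned}\tag{3.10}$$

If $L>M$, then $r_{L-1}<e^{-\delta}\bar r$, and so $r_L\le(e^{-\delta}+o(1))\bar r$. If $L=M$, then $\min\mu_k/\max\mu_k\ge e^{-2\delta}b/b_M$ and (3.3) give $\mu t\ge\gamma_2\delta$, whence $e^{-\mu t}r_L\le e^{(\gamma_1-\gamma_2)\delta}\bar r$. In both cases (3.10) gives $r_N<\bar r$ for large $K$, a contradiction. □

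**Remark 3.3.** Since $\gamma\le\frac34a+\frac14\cdot3(l-a)=\frac34l$, the largest exponent is $3/4$, and it occurs only at $(a,l)=(3/4,1)$. Condition $(C_2)$ is stronger than the inertial condition of [14], but it admits the safeguard $(n+1)^{-2}$ used in the example there.

When $Fix(T)\ne\emptyset$, condition $(C_4)$ is automatic in 2-uniformly smooth spaces, by Theorem 3.7 below. It is also automatic in every normed space if the step length $\rho_n$ is replaced by $\min\{\rho_n,r(\omega_n)\}$. Indeed, for $z\in Fix(T)$ we then have
$$\|\omega_{n+1}-z\|\le(1-(1-\alpha)\beta_n)\|\omega_n-z\|+c\beta_n.$$
The proof of Theorem 3.2 covers this variant, because the truncation is inactive on $[L,N]$.

We now turn to the optimal method. The point $Tx$ lies somewhere on the ray $\{x-td(x):t\ge0\}$. We replace it by the *farthest* point of this ray that is compatible with nonexpansiveness and with the preceding replacement. These replacements need not approximate the values of $T$. What matters is that the ratio $t/r(x)$ cannot decrease while it is at most one.

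Here $T:C\to C$ is nonexpansive on a nonempty closed convex subset $C$ of a normed space.

**Algorithm 3.4.** *The inputs are $u\in C$ and $\varepsilon>0$. If any evaluation returns $0$, output that point at once.*

*A round with radius $B$, weight $\lambda\le1/4$ and starting point $x_0$ sets $t_0=s=4\lambda B$. It returns $x_0$ if $x_0-sd(x_0)\notin C$. Otherwise, for $k=0,1,\dots$, it performs the following steps.*

*Step 1: Put $v_k=x_k-t_kd(x_k)$ and $x_{k+1}=\lambda u+(1-\lambda)v_k$.*

*Step 2: If $\|d(x_{k+1})-d(x_k)\|>1/16$, return $x_k$. Otherwise, if $\|x_{k+1}-u\|>B$, reject $B$.*

*Step 3: With the convention $\max\emptyset=0$, put*
$$t_{k+1}=\max\big\{t\ge0:\ x_{k+1}-td(x_{k+1})\in C,\ \ \|x_{k+1}-td(x_{k+1})-v_k\|\le\|x_{k+1}-x_k\|\big\}.\tag{3.11}$$
*If $t_{k+1}\le s/2$, return $x_{k+1}$.*

*The algorithm tries $B=\varepsilon,2\varepsilon,4\varepsilon,\dots$, passing to the next radius after each rejection. For a given $B$ it proceeds as follows.*

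(a) *Put $y=u-Bd(u)$. If $y\in C$ and $\|d(y)-d(u)\|<1/2$, reject $B$.*

(b) *Run rounds with $\lambda=1/4,1/8,\dots$. The first starts at $u$, and each later one starts at the point just returned. Output the point returned by the first round with $320\lambda B\le\varepsilon$.*

The maximum in (3.11) is a one-dimensional convex problem. It involves only the norm and the set $C$, and needs no further evaluation.

**Theorem 3.5.** *Let $T:C\to C$ be nonexpansive on a nonempty closed convex subset of any real normed space. Suppose that*
$$R=\min\Big\{\operatorname{dist}(u,Fix(T)),\ \sup_{x\in C}\|x-u\|\Big\}<\infty,$$
*where the distance to the empty set is $\infty$. Then Algorithm 3.4 stops after at most $10^5(1+R/\varepsilon)$ evaluations, and its output $\hat x$ satisfies*
$$\|\hat x-T\hat x\|\le\varepsilon,\qquad\|\hat x-u\|\le3\max\{\varepsilon,8R\}.$$

*Proof.* An evaluation equal to zero only ends the run earlier, at a fixed point. We therefore analyse steps with nonzero directions. Consider one round. Call $k$ *active* if Step 1 is executed with index $k$, and write $r_k=r(x_k)$. All active points and all returned points lie within distance $B$ of $u$.

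*Step 1. A round uses at most $3/\lambda$ new evaluations.* If $k+1$ is active, then (3.11) gives
$$\|x_{k+2}-x_{k+1}\|=(1-\lambda)\|v_{k+1}-v_k\|\le(1-\lambda)\|x_{k+1}-x_k\|.$$
Also $x_{k+1}-x_k=\lambda(u-x_k)-(1-\lambda)t_kd(x_k)$. Hence, for active $k$,
$$\|x_{k+1}-x_k\|\le\tfrac54(1-\lambda)^ks,\qquad t_k\le\tfrac43\Big(\tfrac54(1-\lambda)^k+\tfrac14\Big)s\le2s.\tag{3.12}$$
An active index has $t_k>s/2$, and so $(1-\lambda)^k>1/10$. There are at most $1+(\log10)/\lambda\le3/\lambda$ such indices.

*Step 2. Every returned point $x$ satisfies*
$$r(x)\le\max\{r_0/2,\ 320\lambda B\}.\tag{3.13}$$
If $x_0-sd(x_0)\notin C$, then $r_0<s$, since the segment from $x_0$ to $Tx_0$ lies in $C$. If the round returns because the direction has changed by more than $1/16$, then Lemma 2.1(ii) and (3.12) give $r_k\le80s=320\lambda B$.

It remains to consider a returned point $x_n$ with $t_n\le s/2$. Let $k<n$ and suppose that $\tau=t_k/r_k\le1$. The mapping $T_\tau=(1-\tau)I+\tau T$ is a nonexpansive self-mapping of $C$, and $v_k=T_\tau x_k$. Thus $t=\tau r_{k+1}$ is admissible in (3.11). We have shown that
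$$t_k\le r_k\quad\Longrightarrow\quad\frac{t_{k+1}}{r_{k+1}}\ge\frac{t_k}{r_k}.\tag{3.14}$$

If $t_k\le r_k$ for all $k<n$, then $r_n\le r_0t_n/t_0\le r_0/2$. Otherwise let $i<n$ be the last index with $t_i>r_i$. By Lemma 2.1(i) and (3.12), $r_{i+1}\le2s+\frac52s$. If $i+1<n$, then $t_n<t_{i+1}$, and (3.14) gives $r_n\le r_{i+1}$. So $r_n\le\frac92s$ whether or not $i+1=n$. This proves (3.13).

*Step 3. The output has residual at most $\varepsilon$.* If $B$ passes test (a), then $r(u)\le8B$, either because $y\notin C$ or by Lemma 2.1(ii). By induction from (3.13), the round with weight $\lambda$ returns a point with residual at most $320\lambda B$.

*Step 4. No radius $B>4R$ is rejected.* This is immediate if $C$ lies in the ball of radius $R$ about $u$. Otherwise choose $z\in Fix(T)$ with $\|u-z\|\le B/4$. If $y\in C$, Lemma 2.1(iii) gives
$$\tfrac34B\le\|y-z\|\le\|y+Bd(y)-z\|\le\tfrac14B+B\|d(y)-d(u)\|.$$
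Thus test (a) is passed. Within a round, whenever $\|d(x_{k+1})-d(x_k)\|\le1/16$, the same lemma and (3.12) give
$$\begin{aligned}
\|x_{k+1}-z\|&\le\|x_{k+1}+(1-\lambda)t_kd(x_{k+1})-z\|\\
&\le(1-\lambda)\|x_k-z\|+\lambda\|u-z\|+t_k/16\\
&\le(1-\lambda)\|x_k-z\|+\tfrac34\lambda B.
\end{aligned}$$
By induction through all rounds, these points lie within $3B/4$ of $z$, and hence within $B$ of $u$.

*Step 5. We count the evaluations.* For a given $B$, the last weight exceeds $\varepsilon/(640B)$. The rounds and test (a) therefore use at most $3841B/\varepsilon$ evaluations. By Step 4, the last radius is at most $\max\{\varepsilon,8R\}$. Summing over the radii and adding the evaluation at $u$ gives the stated count. Finally, (3.12) shows that every evaluated point lies within $3B$ of $u$. □

**Remark 3.6.** Park and Ryu [10] proved that every deterministic method using $n$ full evaluations of $T$ has worst-case residual at least $2R/(n+1)$ in Euclidean spaces of sufficiently large dimension. Thus, for $0<\varepsilon\le R$, the complexity over all normed spaces is $\Theta(R/\varepsilon)$, with or without magnitudes. We have not tried to optimize the constant.

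If $T$ is a $q$-contraction with a fixed point, then $\operatorname{dist}(x,Fix(T))\le r(x)/(1-q)$. Restarting Algorithm 3.4 at its output with half the tolerance then costs $O(1/(1-q))$ evaluations per halving, without knowledge of $q$.

The two algorithms together also select the viscosity solution.

**Theorem 3.7.** *Let $X$ be a 2-uniformly smooth Banach space. Assume $(A_1)$, $(A_2)$, $Fix(T)\ne\emptyset$ and $(C_1)$–$(C_3)$, with $a,l,\gamma$ as in Theorem 3.2. Let $x^*$ be the viscosity solution.*

(i) *Algorithm 3.1 satisfies $x_n\to x^*$, $\omega_n\to x^*$ and $r(\omega_n)=O(n^{-\gamma})$.*

(ii) *There is a method which accesses $T$ only through $d$ and whose output $z_n$ after $n$ evaluations satisfies $z_n\to x^*$ and $r(z_n)=o(1/n)$.*

*Proof.* (i) Since $\langle d(x),J(x-x^*)\rangle\ge0$, inequality (2.1) gives
$$\|\omega_n-\rho_nd(\omega_n)-x^*\|^2\le\|\omega_n-x^*\|^2+\kappa\rho_n^2.\tag{3.15}$$
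Because $2a>l$, both $\rho_n^2$ and $\|\omega_n-x_n\|$ are $o(\beta_n)$. It follows that
$$\|\omega_{n+1}-x^*\|\le(1-(1-\alpha)\beta_n)\max\{1,\|\omega_n-x^*\|\}+c\beta_n\tag{3.16}$$
for some constant $c$. The run is therefore bounded, and Theorem 3.2 applies. In particular, $r(x_n)\to0$.

Using $\|v+w\|^2\le\|v\|^2+2\langle w,J(v+w)\rangle$, the convexity of $\|\cdot\|^2$ and (3.15), we obtain
$$\begin{aligned}
\|x_{n+1}-x^*\|^2\le{}&(1-(1-\alpha^2)\beta_n)\|x_n-x^*\|^2\\
&+2\beta_n\langle f(x^*)-x^*,J(x_{n+1}-x^*)\rangle+o(\beta_n).
\end{aligned}$$
Lemmas 2.2 and 2.3 give $x_n\to x^*$, and hence $\omega_n\to x^*$.

(ii) In stage $k$, perform the $k$th step of Algorithm 3.1. Then run Algorithm 3.4 from $u=\omega_k$ with $\varepsilon=1,1/2,1/4,\dots$ until $2^k$ evaluations have been spent. At the end of the stage, adopt the last completed output, or $\omega_k$ if there is none.

By (i), $R_k=\operatorname{dist}(\omega_k,Fix(T))\to0$. For large $k$, Theorem 3.5 shows that the last completed tolerance $2^{-i}$ exists and satisfies
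$$10^5(i+2+2^{i+2}R_k)>2^k.$$
Thus $2^{-i}=o(2^{-k})$. The adopted point has residual at most $2^{-i}$ and lies within $3\max\{2^{-i},8R_k\}$ of $\omega_k$. The first $k+1$ stages use $O(2^k)$ evaluations, which proves (ii). □

Recall that $U$ is a $k$-strict pseudocontraction on a Hilbert space, $0\le k<1$, if
$$\langle(I-U)x-(I-U)y,x-y\rangle\ge\tfrac{1-k}2\|(I-U)x-(I-U)y\|^2\quad\text{for all }x,y.$$

**Corollary 3.8.** *In the SCFP (1.1), let $U$ and $V$ be $k$-strict pseudocontractions and $\Omega\ne\emptyset$. Assume $(A_2)$ and $(C_1)$–$(C_3)$. Then (1.3), with the direction taken as zero when $F\omega_n=0$, converges strongly to $x^*=P_\Omega f(x^*)$, and $\|F\omega_n\|=O(n^{-\gamma})$. The method of Theorem 3.7(ii) has the same limit and satisfies $\|Fz_n\|=o(1/n)$. Neither method uses $k$ or $\|A\|$.*

*Proof.* For $x,y\in\mathscr H_1$, put $p=(I-U)x-(I-U)y$ and $q=(I-V)Ax-(I-V)Ay$. Then
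$$\langle Fx-Fy,x-y\rangle\ge\frac{1-k}2(\|p\|^2+\|q\|^2)\ge\frac{1-k}{2(1+\|A\|^2)}\|Fx-Fy\|^2.$$
Hence $T=I-\frac{1-k}{1+\|A\|^2}F$ is nonexpansive. Taking $y\in\Omega$ shows that $Fix(T)=\Omega$. The direction of $x-Tx$ is that of $Fx$, so Theorem 3.7 applies. □

## 4. An Example

We now show that the exponent in Theorem 3.2 is exact. Regard $X_0=\mathbb C^2$ as a four-dimensional real space with the norm
$$\|(w,y)\|=|w+y|+|y|.$$
In the main example, the first coordinate rotates. The second coordinate changes the norm of the residual so that the normalized rotation slows down where the viscosity term pushes outward. This produces a second-order drift away from the fixed point.

**Theorem 4.1.** *Fix $1/2<a<l\le1$, sequences as in $(C_1)$, and $E\ge0$. Let $\gamma=\min\{a,3(l-a)\}$. There are a constant mapping $f$, a starting point $x_0=x_1\in X_0$, and constants $c_0,D>0$ with the following property. For every sufficiently large $N$ there is a linear nonexpansive $T:X_0\to X_0$ such that every run of Algorithm 3.1 obeying $(C_2)$ satisfies $(C_4)$ and*
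$$\min_{1\le n\le N}\|\omega_n-T\omega_n\|\ge c_0N^{-\gamma}.$$

*Proof.* We take $x_0=x_1=(w_1,0)$ and use $b_n$ as in the proof of Theorem 3.2. Each step multiplies $\omega_n$ by $1-\beta_n$ and adds a bounded vector. Hence, for any fixed $n_0$,
$$\omega_n=\prod_{k<n}(1-\beta_k)\,(w_1,0)+O(1)\qquad(n\le n_0),\tag{4.1}$$
uniformly in $w_1$ and $T$.

The mappings below are also nonexpansive in the Euclidean norm and fix $0$. So (3.15) and (3.16) hold in that norm with $x^*=0$ and with constants independent of $T$. This gives $(C_4)$ with $D$ independent of $N$.

*Case 1: $a\le3(l-a)$.* Let $T(w,y)=(iw,iy)$ and $f=0$. The run stays in the plane $y=0$, where $d(w)=e^{-i\pi/4}w/|w|$. Thus $|w-\rho_nd(w)|\ge\rho_n/\sqrt2$ for $w\ne0$. For $n$ at least some $n_0$, the condition $\omega_n\ne0$ therefore implies
$$\|\omega_{n+1}\|\ge(1-\beta_n)\rho_n/\sqrt2-E\rho_n\sqrt{\beta_n}\ge\rho_n/2.$$
By (4.1), we can choose $w_1$ so that $\|\omega_n\|\ge1$ for $n\le n_0$. Since $r(\omega_n)=\sqrt2\|\omega_n\|$, the assertion follows.

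*Case 2: $3(l-a)<a$.* In this case,
$$\rho_n=o(b_n^3),\qquad\sqrt{\beta_n}=o(b_n^2).\tag{4.2}$$
Let $f\equiv(i,1)$ and, for small $\varphi>0$, define
$$T(w,y)=e^{i\varphi}\big(w,(1-\varphi)y\big).$$
Multiplication by $e^{i\varphi}$ is an isometry, and $(w,y)\mapsto(w,0)$ has norm one. Hence $T$ is nonexpansive. Moreover,
$$(I-T)(w,y)=\varphi(m_1w,m_2y),\qquad m_1=-i+O(\varphi),\quad m_2=1-i+O(\varphi).$$

Write $(I-T)\omega_n=\varphi(p_n,q_n)$ and $S_n=\|(p_n,q_n)\|$, so that $r(\omega_n)=\varphi S_n$. For $S_n>0$ put $h_n=\rho_n/S_n$. Dropping the index $n$ from $p,q,S,h,b$, the iteration becomes
$$(p_{n+1},q_{n+1})=(1-\beta_n)(p',q')+O\big(\rho_n(\varphi+\sqrt{\beta_n})\big),\tag{4.3}$$
where
$$p'=p+h(ip+bS),\qquad q'=q-h(1-i)(q-bS).$$
From here on, the constants $c$ and those implied by $O(\cdot)$ are independent of $w_1$ and $\varphi$.

For $p=|p|e^{i\psi}$, define
$$G(p)=\tfrac14|p|\sin2\psi,\qquad\Phi_b(p)=|p|-b(1+b)\operatorname{Im}p-b^2G(p),$$
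$$W_b(p,q)=(1-2b)\Phi_b(p)-6b\,\big|q-b|p|\big|.$$
For small $b\ge0$, the functions $W_b$ are positively homogeneous and uniformly Lipschitz. Their one-sided derivatives in $b$ are at most $-2|p|-\operatorname{Im}p+cb|p|\le0$. Thus $W_b$ is nonincreasing in $b$ near zero, and
$$W_b(p,q)\le W_0(p,q)=|p|\le\|(p,q)\|.\tag{4.4}$$

We claim that, if $b$ is small enough and $0<h\le b$, then
$$W_b(p',q')\ge W_b(p,q)+\tfrac14hb^2S.\tag{4.5}$$
Put $v=q-b|p|$. Since $|e^{i\psi}+b|=1+b\cos\psi+O(b^2)$,
$$\big|S-(1+b+b\cos\psi)|p|\big|\le2|v|+cb^2|p|.\tag{4.6}$$
We also have
$$|p'|\ge|p|+hbS\cos\psi,\qquad\operatorname{Im}p'=\operatorname{Im}p+h|p|\cos\psi.$$
Because $p'=e^{ih}p+O(hbS)$ and $G$ is Lipschitz,
$$G(p')-G(p)=\tfrac12h|p|\cos2\psi+O(hbS).$$
Combining these relations with $\cos^2\psi-\frac12\cos2\psi=\frac12$, we obtain
$$\Phi_b(p')-\Phi_b(p)\ge h\big(\tfrac12b^2|p|-2b|v|-cb^3S\big).\tag{4.7}$$

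Next, $v'=q'-b|p'|$ satisfies
$$v'=(1-h(1-i))v+h(1-i)b(S-|p|)-b(|p'|-|p|).$$
Here $|1-h(1-i)|\le1-h+h^2$, $0\le S-|p|\le2|v|+2b|p|$, and $\big||p'|-|p|\big|\le2hbS$. Hence
$$|v'|\le(1-h/2)|v|+chb^2S.\tag{4.8}$$
It follows from (4.7) and (4.8) that
$$W_b(p',q')-W_b(p,q)\ge h\big(\tfrac12b^2|p|+b|v|-cb^3S\big).$$
Since $S\le(1+2b)|p|+2|v|$, this proves (4.5).

Now set $\varphi=c_*b_N^2$ with a small constant $c_*>0$, and put $Z_n=W_{b_n}(p_n,q_n)$. Suppose that $n_0\le n<N$ and $Z_n\ge b_n/5$. By (4.4) and (4.2), we have $h_n\le5\rho_n/b_n\le b_n$ if $n_0$ is large. We apply (4.3) and (4.5), using $b_{n+1}\le b_n$, $\varphi\le c_*b_n^2$ and $(1-\beta_n)\rho_nb_n=\beta_n$. This gives
$$\begin{aligned}
Z_{n+1}&\ge(1-\beta_n)Z_n+\tfrac14\beta_nb_n-c\rho_n\big(c_*b_n^2+\sqrt{\beta_n}\big)\\
&\ge(1-\beta_n)Z_n+\tfrac15\beta_nb_n\ \ge\ \tfrac15b_{n+1}.
\end{aligned}$$
By (4.2), the second inequality holds for a small $c_*$ and a large $n_0$, both independent of $N$ and $w_1$.

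Finally, by (4.1) we can fix $w_1$, independently of $N\ge n_0$, so large that $Z_{n_0}\ge b_{n_0}/5$ and $S_n\ge1$ for $n\le n_0$. Induction then gives $S_n\ge b_N/5$ for all $n\le N$. Therefore
$$\min_{1\le n\le N}r(\omega_n)\ge\tfrac15c_*b_N^3\ge c_0N^{-3(l-a)}.\qquad\square$$

## REFERENCES

[1] J.-B. Baillon, R.E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, Lecture Notes in Pure and Appl. Math. 178 (1996) 51-81.

[2] M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, Israel J. Math. 227 (2018) 163-188.

[3] M. Bravo, R. Cominetti, J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996 (2026).

[4] M. Bravo, R. Cominetti, M. Pavez-Signé, Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces, Math. Program. 175 (2019) 241-262.

[5] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587-600.

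[6] R. Cominetti, J.A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skii-Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014) 757-772.

[7] J.P. Contreras, R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, Math. Program. 199 (2023) 343-374.

[8] J. Diakonikolas, Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion, arXiv:2506.17698 (2025).

[9] J. Lee, S. Woo, E.K. Ryu, M-duality in fixed-point problems for general normed spaces, arXiv:2609.08151 (2026).

[10] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of the 39th International Conference on Machine Learning, PMLR 162 (2022).

[11] P. Richtárik, A. Mahran, Near-optimal smooth convex optimization with a comparison oracle, arXiv:2611.29533 (2026).

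[12] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017) 640-660.

[13] F. Wang, H.K. Xu, Weak and strong convergence of two algorithms for the split fixed point problem, Numer. Math. Theory Methods Appl. 11 (2018) 770-781.

[14] J. Xiao, Y. Wang, A viscosity method with inertial effects for split common fixed point problems of demicontractive mappings, J. Nonlinear Funct. Anal. 2022 (2022) 17.

[15] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991) 1127-1138.

[16] H.K. Xu, Iterative algorithms for nonlinear operators, J. Lond. Math. Soc. 66 (2002) 240-256.

[17] H.K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004) 279-291.
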